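# Conditional independence implication over a saturated background: complete calculi up to width three, undecidability at width four

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semigraphoid axioms derive every conditional independence (CI) statement that follows from a set $\Sigma$ of saturated statements. We ask what happens when *arbitrary* CI statements may be added to $\Sigma$ as further premises, and introduce a combinatorial parameter of $\Sigma$, its width. Up to width three, the semigraphoid axioms remain complete for embedded multivalued dependencies over possibly infinite relations, and the Shannon inequalities are complete for probability distributions on finite domains. At width four, both implication problems are undecidable, already when $\Sigma$ is the Markov property of a tree with four leaves. For every $\Sigma$, the semigraphoid axioms are complete in this sense for finite distributions if and only if they are complete for polymatroids, so that their completeness is itself decidable. For Markov networks, we list the graphs over which the axioms are complete, both for relations and for finite distributions.

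*Keywords:* conditional independence, saturated statement, semigraphoid axioms, embedded multivalued dependency, polymatroid, completeness, undecidability

## 1. Introduction

A conditional independence (CI) statement $I(A,B|C)$ can be read as an embedded multivalued dependency of a relation, or as an independence property of a probability distribution. The semigraphoid axioms [1], System $\mathcal G$, are sound under both readings. They are not complete [2], and implication is undecidable both for relations [3] and for distributions [4, 5].

The classical completeness results restrict all premises. The best known of them concerns *saturated* statements, which mention every variable [6, 7]. Gyssens, Niepert and Van Gucht [8] showed that the conclusion need not be saturated. They proved that, from saturated premises, System $\mathcal G$ derives the same statements as the stronger System $\mathcal A$ of [9], and deduced completeness under several semantics.

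Saturated statements often serve only as a *background*, such as a Markov network or a schema decomposition, to which other knowledge is added. We therefore fix a saturated set $\Sigma$ and place no restriction on the further premises or on the conclusion. Our results are stated in terms of the *width* of $\Sigma$ (Definition 2).

- Systems $\mathcal A$ and $\mathcal G$ agree over $\Sigma$ exactly when the width is two (Theorem 2).
- Up to width three, System $\mathcal G$ is complete for possibly infinite relations, and the Shannon inequalities are complete for finite distributions (Theorem 1).
- At width four, implication is undecidable in both semantics (Theorem 4).

Theorem 2 also gives a decidable criterion, necessary and sufficient for every $\Sigma$, for System $\mathcal G$ to be complete over $\Sigma$ for finite distributions. Theorem 3 makes this explicit for Markov networks, where it also gives an exact criterion for relations.

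The closest earlier work concerns entropy functions. Yeung et al. [10] showed that paths are the only connected Markov networks whose I-measure is always nonnegative. The recent paper [11] determines the Markov networks for which the Shannon inequalities describe the closed entropy region, and those for which all integer polymatroids are entropy functions in bits. For Markov networks, Theorems 1(2) and 2(2) are thus known. Harremoës [12] showed that the Shannon inequalities suffice on distributive lattices of order dimension at most three, and a related realizability result is known for three flags of subspaces (see [13]). Our construction applies to every saturated set of width at most three, with no graph or distributivity assumption. It also works without cancellation of ranks, which is what lets it represent semigraphoids. To our knowledge, the results on System $\mathcal G$ are new even for Markov networks.

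## 2. Preliminaries

The universe $S$ is finite. We write $AB$ for $A\cup B$, $x$ for $\{x\}$, and $\bar A$ for $S-A$. A *CI statement* is an expression $I(A,B|C)$ with $A,B,C\subseteq S$ pairwise disjoint. It is *saturated* if $ABC=S$. Throughout, $\Sigma$ is a set of saturated statements.

System $\mathcal G$ consists of triviality, $I(A,\emptyset|C)$, symmetry, and both directions of
$$I(A,BD|C)\iff I(A,D|C)\ \&\ I(A,B|CD).$$
A set closed under these rules is a *semigraphoid*. System $\mathcal A$ is equivalent to System $\mathcal G$ together with

- *strong union*: $I(A,B|C)\to I(A,B|CD)$;
- *strong contraction*: $I(A,B|C)\ \&\ I(D,E|AC)\ \&\ I(D,E|BC)\to I(D,E|C)$.

System $\mathcal G$ is sound for each of the following semantics.

- A *relation* is a finite or infinite set of tuples over $S$. It satisfies $I(A,B|C)$ if, for any tuples $t,t'$ agreeing on $C$, some tuple agrees with $t$ on $AC$ and with $t'$ on $BC$.
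- A *finite distribution* is a probability distribution on finite domains. It satisfies $I(A,B|C)$ if $A$ and $B$ are independent given $C$. Its support is then a relation satisfying the statement.
- A *polymatroid* is a monotone submodular function $h:2^S\to\mathbb R$ with $h(\emptyset)=0$. It satisfies $I(A,B|C)$ if $\Delta_h(A,B|C)=h(AC)+h(BC)-h(ABC)-h(C)$ is zero. Implication for polymatroids is implication by the Shannon inequalities.

**Definition 1.** System $\mathcal G$ is *complete over $\Sigma$* for a semantics if, for every set $\mathcal C$ of CI statements, it derives every statement that $\Sigma\cup\mathcal C$ implies in that semantics.

A statement $I(A,B|C)$ *splits* a set that avoids $C$ and meets both $A$ and $B$.

**Definition 2.** A *block* is a nonempty set that no statement of $\Sigma$ splits. A *pin* of a block $P$ is a set $X\subseteq P$ that lies in no block properly contained in $P$. The *width* of $\Sigma$ is the least $k\ge2$ such that every block with two or more elements has a pin of size at most $k$.

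Singletons are blocks. Since $\Sigma$ is saturated, the union of two intersecting blocks is a block. Hence every set $U$ is partitioned by the maximal blocks inside it, its *components*.

**Example 1.** For a graph $G$ on $S$, let $\Sigma_G$ consist of the saturated statements $I(A,B|C)$ with no edge between $A$ and $B$. The blocks are the connected sets. A pin of $P$ must contain all non-cut vertices of $G[P]$. These vertices do form a pin: a spanning tree of a smaller connected set extends to a spanning tree of $P$ with a leaf outside that set. So a tree with $k\ge 2$ leaves has width $k$.

**Example 2.** Given a closure operator on $S$, let $\Sigma$ consist of the statements $I(x,\overline{Cx}\,|\,C)$ with $x\in\mathrm{cl}(C)-C$. A set with at least two elements is a block exactly when its complement is closed. Suppose that each closed set has at most $k\ge2$ upper covers. Choosing one new element from each cover, and a second element if necessary, gives a pin. So the width is at most $k$.

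A *valuation* is a map $\Delta$ from CI statements to $\mathbb N\cup\{\infty\}$ that is symmetric, vanishes on trivial statements, and obeys the chain rule
$$\Delta(A,BD|C)=\Delta(A,D|C)+\Delta(A,B|CD).$$
Its zeros form a semigraphoid. Conversely, a semigraphoid gives a *Boolean* valuation, equal to $0$ on it and to $\infty$ elsewhere. An integer polymatroid $h$ gives the valuation $\Delta_h$.

A *code* is a vector space $K_S$ of at most countable dimension, with subspaces $K_U$ for $U\subseteq S$, such that $K_\emptyset=0$ and $K_U\cap K_{U'}=K_{U\cap U'}$. Put
$$\Delta_K(A,B|C)=\dim K_{\bar C}\big/\big(K_{\overline{AC}}+K_{\overline{BC}}\big).$$
This is a valuation. Indeed, by the modular law,
$$\big(K_{\overline{AC}}+K_{\overline{CD}}\big)\big/\big(K_{\overline{AC}}+K_{\overline{BCD}}\big)\cong K_{\overline{CD}}\big/\big(K_{\overline{ACD}}+K_{\overline{BCD}}\big).$$
The tuples $(w+K_{\bar x})_{x\in S}$, for $w\in K_S$, form a relation that satisfies exactly the zeros of $\Delta_K$. If $K_S$ is finite-dimensional over $\mathbb F_2$, the uniform distribution on this relation gives $A$ an entropy of $\dim K_S-\dim K_{\bar A}$ bits, and $\Delta_K$ is its conditional mutual information.

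## 3. Main result

We first reduce all statements to a small family. Lemma 1 is the classical description of the dependency basis [6, 7]. For polymatroids, Lemma 2 is close to the description of deformation cones of nestohedra in [14].

**Lemma 1.** *A valuation $\Delta$ vanishes on $\Sigma$ if and only if*
$$\Delta(A,U-A\,|\,\bar U)=0\quad\text{whenever $A$ is a union of components of $U$.}\tag{1}$$

PROOF. If $I(A,B|C)\in\Sigma$, then $A$ is a union of components of $AB$. This gives the "if" part.

For the converse, we work in the semigraphoid of zeros, put $C=\bar U$, and use induction on $|U|$. If $U$ is empty or a block, the statement is trivial. Otherwise a statement of $\Sigma$ splits $U$ into nonempty unions of components $U_1,U_2$, and $I(U_1,U_2|C)$ holds. Let $A_i=A\cap U_i$ and $B_i=U_i-A$. The induction hypothesis gives $I(A_1,B_1|CU_2)$, whence $I(A_1,B_1U_2|C)$. Likewise we get $I(A_2,B_2U_1|C)$. These yield $I(A_1,B_1B_2|C)$ and $I(A_2,B_1B_2|CA_1)$, and so $I(A,U-A|C)$. ∎

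Fix a smallest pin $X(P)$ for each block $P$ with $|P|\ge2$. The statements $I(x,y|\bar P)$ with distinct $x,y\in X(P)$ are called *basic*.

**Lemma 2.** *Each statement $c$ has a finite list $L(c)$ of basic statements such that $\Delta(c)=\sum_{b\in L(c)}\Delta(b)$ for all valuations satisfying (1). This identity uses the valuation rules and (1) only at statements whose conditioning set contains that of $c$.*

PROOF. We use induction on the size of the complement of the conditioning set. By the chain rule, we may assume $c=I(x,y|C)$. If $x$ and $y$ lie in different components of $\bar C$, then $\Delta(c)=0$.

Otherwise let $P$ be their component and $D=\bar C-P$. By (1), $\Delta(x,D|C)=\Delta(x,D|Cy)=0$. Hence $\Delta(c)=\Delta(x,yD|C)=\Delta(x,y|CD)$, and we may assume $\bar C=P$.

Suppose $y\notin X(P)$. No component of $P-y$ contains $X(P)$, so some $w\in X(P)$ lies outside the component of $x$. Then $\Delta(x,w|Cy)=0$, and
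$$\Delta(x,y|C)=\Delta(x,yw|C)=\Delta(x,w|C)+\Delta(x,y|Cw).$$
The induction hypothesis applies to the last term. If $x\notin X(P)$, one more such step replaces $x$ as well. ∎

Suppose now that the width is at most three. An *assignment* $\lambda$ maps the basic statements either into $\mathbb N$ (an *integer* assignment) or into $\{0,\infty\}$ (a *Boolean* one). We extend it by $\lambda(c)=\sum_{b\in L(c)}\lambda(b)$. For a block $P$ with $X(P)=\{x_1,x_2,x_3\}$ and for $\{i,j,k\}=\{1,2,3\}$, put
$$u_i=\lambda(x_j,x_k|\bar P),\qquad v_i=\lambda(x_j,x_k|\bar Px_i).$$

**Definition 3.** An assignment is *admissible* if, at every such block,
$$u_i+v_j=u_j+v_i\quad\text{for all } i\neq j.\tag{2}$$

An integer or Boolean valuation vanishing on $\Sigma$ restricts to an admissible assignment, since both sides of (2) equal its value at $I(x_k,x_ix_j|\bar P)$.

Given (2), we can write
$$u_i=\alpha_i+\nu,\qquad v_i=\alpha_i+\pi,\qquad\text{where }\alpha_i=\min(u_i,v_i).\tag{3}$$
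In the integer case, $\nu$ and $\pi$ are the positive and negative parts of the common difference $u_i-v_i$. In the Boolean case, take $\nu=\min_i u_i$ and $\pi=\min_i v_i$. This works because, by (2), $u_i=\infty$ and $v_i=0$ force all $u_j=\infty$, and symmetrically.

**Proposition 1.** *Let $\Sigma$ have width at most three, and let $\lambda$ be admissible. Over every field, there is a code $K$ such that $\Delta_K=\lambda$ and $\Delta_K$ vanishes on $\Sigma$. The spaces $K_x$, $x\in S$, can be given any finite dimensions. If $\lambda$ is an integer assignment, then $K_S$ is finite-dimensional.*

PROOF. By induction on $|U|$, we construct spaces $K_U$ and compatible embeddings $K_{U'}\to K_U$ for $U'\subseteq U$, treated as inclusions, such that:

(i) $K_{U'}\cap K_{U''}=K_{U'\cap U''}$ in $K_U$, for all $U',U''\subseteq U$;

(ii) $K_U$ is the direct sum of the spaces $K_Q$, for $Q$ a component of $U$;

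(iii) $\Delta_K(b)=\lambda(b)$ for the basic statements $b$ with conditioning set $\bar U$.

Property (ii) gives (1). So, by Lemma 2, $\Delta_K(A,B|C)=\lambda(A,B|C)$ as soon as $K_{\bar C}$ has been constructed. For $U=S$ this proves the proposition.

The empty set and the singletons are immediate. If $U$ is not a block, define $K_U$ by (ii). Each $U'\subseteq U$ then has $K_{U'}=\bigoplus_Q K_{U'\cap Q}$, and (i) follows. Now let $U=P$ be a block with pin $X$. Write $P_i=P-x_i$ and $P_{ij}=P-x_ix_j$ for $x_i,x_j\in X$.

*The space $K_P$.* If $|X|=2$, glue $K_{P_1}$ and $K_{P_2}$ along $K_{P_{12}}$, and add a direct summand of dimension $\lambda(x_1,x_2|\bar P)$.

If $|X|=3$, use (i) to choose complements such that
$$K_{P_{ij}}=K_{P-X}\oplus Y_{ij},\qquad K_{P_i}=K_{P-X}\oplus Y_{ij}\oplus Y_{ik}\oplus Z_i .$$
Here $\dim Z_i=\Delta_K(x_j,x_k|\bar Px_i)=v_i$. By (3), $Z_i=Z_i'\oplus\Pi_i$, where $\dim Z_i'=\alpha_i$ and each $\Pi_i$ is a copy of one space $\Pi$ of dimension $\pi$. Take $N$ of dimension $\nu$, let $R$ be the diagonal of $\Pi_1\oplus\Pi_2\oplus\Pi_3$, and put
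$$K_P=\big(K_{P-X}\oplus Y_{12}\oplus Y_{13}\oplus Y_{23}\oplus Z_1\oplus Z_2\oplus Z_3\oplus N\big)\big/R .$$
A nonzero vector of $R$ involves all three $Z_i$. Hence $K_{P_j}$ and $K_{P_k}$ embed in $K_P$ and meet exactly in $K_{P_{jk}}$. The quotient by their sum is isomorphic to $Z_i'\oplus N$, of dimension $u_i$. So (iii) holds in both cases, and (ii) is trivial.

*The maps.* Let $U'\subsetneq P$. Each component $Q$ of $U'$ misses some $x_i$, because $X$ is a pin. This gives a map $K_Q\to K_{P_i}\to K_P$, which does not depend on the choice of $i$. By (ii), these maps define a map $K_{U'}\to K_P$. The resulting maps are compatible with all inclusions among proper subsets of $P$.

*Claim.* Let $x\ne y$ be in $P$. If $a\in K_{P-x}$ and $b\in K_{P-y}$ have the same image in $K_P$, then $b\in K_{P-xy}$.

We can number the pin so that every component of $P-x$ and of $P-y$ lies in $P_1$ or in $P_2$. This is clear if $|X|=2$. If $|X|=3$, at most one component of $P-x$ contains two points of $X$, and that component lies in one of the $P_i$. The same holds for $P-y$. Choose two indices that cover these at most two components. Any other component contains at most one point of $X$, so it lies in one of the two chosen sets.

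Write $P-x=A_1\sqcup A_2$ and $P-y=B_1\sqcup B_2$, where $A_i,B_i\subseteq P_i$ are unions of components. Decompose $a=a_1+a_2$ and $b=b_1+b_2$ accordingly. By symmetry, assume $x\in B_2$. The vector
$$d=a_1-b_1=b_2-a_2$$
lies in $K_{P_1}\cap K_{P_2}=K_{P_{12}}$. Neither $A_1$ nor $B_1$ contains $x$, so (i) for $P_1$ gives $d\in K_{P_{12}-x}$. Thus $b_2=d+a_2\in K_{P_2-x}$, and (i) for $P_2$ gives $b_2\in K_{B_2-x}$. Hence $b\in K_{P-xy}$, proving the claim.

Taking $a=0$, we see that a vector in the kernel of $K_{P-y}\to K_P$ lies in $K_{P-xy}$ for every $x\neq y$. It is therefore zero, and all the maps are injective.

It remains to check (i) for proper subsets $U',U''$ with union $P$. Fix $y\in P-U''$. By the claim, a vector of $K_{U'}\cap K_{U''}$ lies in $K_{P-xy}$ for every $x\in P-U'$. By (i) for $P-y$, it lies in $K_{U'\cap U''}$. ∎

**Theorem 1.** *Let $\Sigma$ have width at most three, let $\mathcal C$ be any set of CI statements, and let $c$ be any CI statement.*

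1. *$\Sigma\cup\mathcal C$ implies $c$ for relations if and only if $\Sigma\cup\mathcal C\vdash_{\mathcal G}c$.*
2. *$\Sigma\cup\mathcal C$ implies $c$ for finite distributions if and only if it does so for polymatroids.*
3. *Both implications can be decided in time polynomial in the size of the input and the number of blocks.*

PROOF. 1. Let $\Delta$ be the Boolean valuation of the semigraphoid generated by $\Sigma\cup\mathcal C$. By Proposition 1 and Lemma 2, $\Delta=\Delta_K$ for some code $K$. The relation of this code satisfies exactly the derivable statements.

2. Entropy functions are polymatroids, which gives the "if" part. Conversely, polymatroid counterexamples are described by rational linear constraints, so if there is one, there is an integer one, $h$. Apply Proposition 1 over $\mathbb F_2$ to $\Delta_h$, with $\dim K_x=h(S)-h(\bar x)$. The functions $\dim K_U$ and $h(S)-h(\bar U)$ agree on sets of size at most one and have the same second differences. They are therefore equal, and $h$ is the entropy function of the associated distribution.

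3. Components are found by repeated splitting. All blocks are found by starting from the components of $S$ and passing from a block $P$ to the components of the sets $P-x$. This also identifies the pins. The multiplicities in the lists $L$ are computed by dynamic programming over the triples $(P,x,y)$ in Lemma 2.

By Proposition 1 and parts 1 and 2, implication fails exactly when some admissible assignment vanishes on $\mathcal C$ but not on $c$. For relations the assignment is Boolean, and (2) is a set of Horn conditions on its zeros. For distributions it is an integer assignment, whose existence is decided by a linear program. ∎

The converse results use the following lemma.

**Lemma 3.** *Let $\Sigma$ have width at least $m\ge3$. There are $x_1,\dots,x_m\in S$ such that every relation on these variables in which any two of them determine the others extends to a relation on $S$ satisfying $\Sigma$.*

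PROOF. Let $P$ be a block with $|P|\ge 2$ and no pin of size less than $m$. Its maximal proper subblocks are not pairwise disjoint, since otherwise two points from different ones would form a pin. Two of them that intersect have union $P$. Any third one meets one of these two, so contains its complement in $P$, and hence meets the other as well. It follows that any two maximal proper subblocks have union $P$. One point outside each of them forms a pin, so there are at least $m$ of them, $Q_1,\dots,Q_m$.

The sets $E_i=P-Q_i$ are pairwise disjoint. Choose $x_i\in E_i$. Let the variables in $E_i$ be copies of $x_i$, let the other variables of $P$ be copies of the tuple $(x_1,\dots,x_m)$, and let those outside $P$ be constant.

Consider $I(A,B|C)\in\Sigma$. If $C$ avoids $P$, then $P$ lies in $A$, say, and $B$ is constant. If $\emptyset\neq C\cap P\subseteq E_i$, then $Q_i$ lies in $A$, say, and $C$ determines $B$. In all other cases $C$ determines everything. ∎

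**Theorem 2.** *Let $\Sigma$ be any set of saturated statements.*

1. *Systems $\mathcal A$ and $\mathcal G$ derive the same statements from $\Sigma\cup\mathcal C$ for every $\mathcal C$ if and only if the width is two.*
2. *Every integer polymatroid satisfying $\Sigma$ is the entropy function, in bits, of a finite distribution if and only if the width is at most three.*
3. *The following are equivalent, and hence decidable:*

   *(a) System $\mathcal G$ is complete over $\Sigma$ for finite distributions;*

   *(b) System $\mathcal G$ is complete over $\Sigma$ for polymatroids;*

   *(c) the width is at most three, and every admissible Boolean assignment has the same zeros as some admissible integer assignment.*

PROOF. 1. Let the width be two, and suppose System $\mathcal G$ does not derive $c$. By Lemma 2, some $b=I(x,y|\bar P)$ in $L(c)$ is not derivable. Take two tuples that differ exactly on $P$. This relation satisfies precisely the statements that do not split $P$. These include $\Sigma$ and are closed under System $\mathcal A$. By the definition of a pin, $b$ is the only basic statement that splits $P$. By Lemma 2, the relation satisfies $\mathcal C$ and violates $c$. So System $\mathcal A$ does not derive $c$ either.

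For larger width, apply Lemma 3 to two free bits and their sum. The result satisfies $\Sigma$ and $I(x_1,x_2|\emptyset)$, but not the consequence $I(x_1,x_2|x_3)$ of strong union.

2. Sufficiency was shown in the proof of Theorem 1(2). For width at least four, apply Lemma 3 to four pairwise independent linear forms on $\mathbb F_3^2$. Taking ranks gives an integer polymatroid that satisfies $\Sigma$ and restricts to $h(A)=\min(|A|,2)$ on $x_1,\dots,x_4$.

Suppose this restriction were an entropy function in bits. At each point of the support, the products $p(x_i)p(x_j)$ of marginal probabilities would all equal the probability of that point. So $p(x_1)=\dots=p(x_4)$ there, and pairwise independence makes the marginals uniform. We would then have four pairwise independent fair bits on four points. With the constant function, these give five nonzero orthogonal vectors in $\mathbb R^4$, which is impossible.

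3. Clearly (a) implies (b). We next show that (b) forces the width to be at most three. Let $f,g$ range over the finitely supported sequences over $\mathbb F_2$, and let $g'$ be $g$ with its first term deleted. Consider
$$x_1=f,\qquad x_2=g,\qquad x_3=(f+g,\,f_0),\qquad x_4=f+g+g'.$$
Any two of these determine $(f,g)$. The kernel of $x_3$ is $\{f=g,\ f_0=0\}$, and $x_4$ maps it onto all sequences. So the relation satisfies $I(x_1,x_2|\emptyset)$ and $I(x_3,x_4|\emptyset)$. It violates $I(x_1,x_3|\emptyset)$.

If the width is at least four, Lemma 3 now gives a semigraphoid that contains $\Sigma$ and the four statements on the left of
$$\begin{aligned}&\Delta_h(x_1,x_2|\emptyset)+\Delta_h(x_3,x_4|\emptyset)+\Delta_h(x_1,x_3|x_2x_4)+\Delta_h(x_2,x_4|x_1x_3)\\&\quad=\Delta_h(x_1,x_3|\emptyset)+\Delta_h(x_2,x_4|\emptyset)+\Delta_h(x_1,x_2|x_3x_4)+\Delta_h(x_3,x_4|x_1x_2),\end{aligned}$$
but not the first statement on the right. This identity, one of Studený's (see [15]), holds for every $h$. Hence (b) fails.

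So (b) implies width at most three, and then (a) follows by Theorem 1(2). Finally, by adding up counterexamples, (b) says that every semigraphoid containing $\Sigma$ is the zero set of $\Delta_h$ for an integer polymatroid $h$. By Proposition 1 and Lemma 2, this is (c). Condition (c) is checked by finitely many linear programs. ∎

## 4. Applications

Example 2 and Theorem 2(2) give the following extension of the sufficiency part of [12, Theorem 14].

**Corollary 1.** *If every element of a finite lattice has at most three upper covers, then every integer polymatroid on that lattice is an entropy function in bits.*

We turn to Markov networks. A *tripod* is a tree with at most three leaves, or a triangle with a possibly empty path attached at each corner. A tripod other than a path has three *legs*. These are the paths left after deleting the branch vertex of the tree, or the edges of the triangle. A tripod is *thin* if it is a path or has a leg with only one vertex.

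**Theorem 3.** *Let $G$ be a graph. System $\mathcal G$ is complete over $\Sigma_G$*

1. *for relations if and only if every component of $G$ is a tripod;*
2. *for finite distributions if and only if every component of $G$ is a thin tripod.*

PROOF. *The obstructions.* Suppose $G$ has a cycle of length at least four, or a connected set $U$ with four neighbours outside $U$. Then some block has four non-cut vertices. By Theorem 2(3), System $\mathcal G$ is incomplete for finite distributions.

For relations, choose vertices $a,b,c,d$ and connected sets $S_v\ni v$, each avoiding the other three vertices, such that $S_v\cup S_w$ is connected for $vw=ac,cb,bd,da$. To do so, cut the cycle into four arcs, or take $S_v=Uv$. Let $M_0$ be the set of statements on $abcd$ consisting of the trivial ones and, up to symmetry,
$$I(a,b|\emptyset),\quad I(a,b|cd),\quad I(c,d|a),\quad I(c,d|b),\quad I(c,d|ab).$$
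No rule applies nontrivially, so $M_0$ is a semigraphoid. The first four statements are those of Studený's counterexample [2].

Put $T(A)=\{v:S_v\cap A\ne\emptyset\}$. Let $M$ consist of the statements $I(A,B|C)$ for which $A'=T(A)-T(C)$ and $B'=T(B)-T(C)$ are disjoint and $I(A',B'|T(C))\in M_0$. The semigraphoid rules for $M$ reduce to those for $M_0$.

If $I(A,B|C)\in\Sigma_G$, then $A'$ and $B'$ partition $abcd-T(C)$, and no edge of the cycle $acbd$ joins them. Thus $\Sigma_G\subseteq M$. Also, $M$ contains the five displayed statements but not $I(a,b|c)$.

However, these statements imply $I(a,b|c)$ for relations. Suppose values $\alpha$ of $a$ and $\beta$ of $b$ each occur with the value $\gamma$ of $c$. By $I(a,b|\emptyset)$, the pair $(\alpha,\beta)$ occurs with some value $\delta$ of $d$. By $I(c,d|a)$ and $I(c,d|b)$, each of $\alpha$ and $\beta$ occurs with $(\gamma,\delta)$. By $I(a,b|cd)$, the tuple $(\alpha,\beta,\gamma,\delta)$ occurs. So System $\mathcal G$ is incomplete for relations as well.

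*The remaining graphs.* A component with neither obstruction is a tripod. If it is a tree, its inner vertices form a connected set, so it has at most three leaves. Otherwise it has a triangle, and deleting the edges of the triangle leaves three pieces, as there is no longer cycle. Each corner has degree at most three. If another vertex had degree at least three, a shortest path to it from the corner in its piece would have four neighbours. So the pieces are paths starting at the corners.

Tripods have width at most three. Part 1 now follows from Theorem 1.

*Part 2 for tripods.* We check condition (c) of Theorem 2(3). The equations (2) do not link different components, and a path has none. So let $G$ have legs with $p$, $q$ and $r$ vertices, numbered from the outside.

The blocks with three non-cut vertices arise by deleting the first $i-1$, $j-1$ and $k-1$ vertices of the legs. Picture this block as the unit cube $ijk$ in a $p\times q\times r$ box. Its statements with values $u_1,u_2,u_3$ are the lower faces in the three directions, and those with values $v_1,v_2,v_3$ are the upper faces. All faces are basic, and the upper face of a cube is the lower face of the next one.

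By (3), the nonzero faces of a cube form a union of *patterns*. A pattern is a pair of opposite faces, the three lower faces, or the three upper faces. Conversely, the indicator of a pattern satisfies (2).

Let $r=1$. Only faces in the first two directions, the *side* faces, can be shared. Call the lower face in direction 1 and the upper face in direction 2 *entries*, and the other two side faces *exits*. Each pattern has either no side face, or one entry and one exit. An exit of a cube is an entry of its neighbour, and crossing it increases $i-j$.

Take an admissible Boolean assignment and a nonzero face. Choose a pattern of nonzero faces containing it. Continue through its exit and its entry, choosing in each new cube a pattern of nonzero faces that contains the face just crossed. This walk repeats no cube and ends at the boundary in both directions. The indicator of the chosen faces is therefore an admissible integer assignment. Add these indicators over all nonzero faces, and give value $1$ to the nonzero basic statements that are not faces. This proves (c).

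Now let $p,q,r\ge2$. The cubes
$$211,\ 221,\ 121,\ 122,\ 112,\ 212$$
form a cycle of adjacent cubes, with two perfect matchings $m_1$ and $m_2$. For an admissible integer assignment, let $\mu=u_i-v_i$ at each cube. For two adjacent cubes, the sum of their $\mu$ is the value at the lower end face of the pair minus the value at its upper end face. Summing over each matching gives
$$\sum_{m_1}\text{lower ends}+\sum_{m_2}\text{upper ends}=\sum_{m_1}\text{upper ends}+\sum_{m_2}\text{lower ends}.$$
Let $Z$ be the set of six faces on the left. No cube of the box has two faces in $Z$, so the Boolean assignment that vanishes exactly on $Z$ is admissible. But an admissible integer assignment vanishing on $Z$ also vanishes on the six faces on the right. Hence (c) fails. ∎

A tripod on $n$ vertices has $O(n^3)$ blocks. So, over a Markov network whose components are tripods, implication from arbitrary further premises is decidable in polynomial time in both semantics.

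## 5. Width four

**Theorem 4.** *Given a tree $G$ with four leaves, a set $\mathcal C$ of CI statements and a CI statement $c$, it is undecidable whether $\Sigma_G\cup\mathcal C$ implies $c$. This holds for relations and for finite distributions.*

Steps 1 and 3 below adapt standard devices for encoding word problems and for eliminating functional dependencies [3, 4, 5]. Step 2 fits the encoding onto four paths.

PROOF. Let $\Gamma$ be a finitely presented group and $w$ a word. It is undecidable whether $w=1$ in $\Gamma$ (the Novikov–Boone theorem), and whether $w=1$ in every finite quotient of $\Gamma$ [16]. We reduce the first question to implication for relations, and the second to implication for finite distributions.

After adding generators, we may assume that $w$ is a generator and that all defining relations have the form $gh=k$. We may also assume that they include $ge=g$ and $eg=g$ for a generator $e$ and all generators $g$.

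*Step 1: ternary constraints.* Consider functions on a set $Q$. Write $yz\to x$ if $y$ and $z$ determine $x$. Write $x\perp yz$ if each value of $x$ occurs with each value of $(y,z)$. We allow $y=z$.

Take function symbols $p_1,p_2,p_3$, and $g_{12},g_{23},g_{13}$ for each generator $g$. Impose the following constraints:

- any two of $p_i,p_j,g_{ij}$ determine the third, $p_i\perp g_{ij}$, and $p_j\perp g_{ij}$;
- $g_{12}h_{23}\to k_{13}$ and $p_1\perp g_{12}h_{23}$, for each defining relation $gh=k$.

The *goal* is $w_{12}\to e_{12}$.

Suppose the constraints hold, and fix $\omega\in Q$. On the points where $g_{ij}$ takes the same value as at $\omega$, the pairs $(p_i,p_j)$ form the graph of a bijection $\varphi_g^{ij}$ between the value sets of $p_i$ and $p_j$. Composing from left to right, we have $\varphi_g^{12}\varphi_h^{23}=\varphi_k^{13}$ for each defining relation. Those involving $e$ give $\varphi_h^{23}=(\varphi_e^{12})^{-1}\varphi_h^{12}\varphi_e^{23}$. So $g\mapsto\varphi_g^{12}(\varphi_e^{12})^{-1}$ defines an action of $\Gamma$.

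If $w$ acts trivially, then $\varphi_w^{12}=\varphi_e^{12}$. Since $p_1p_2\to e_{12}$, the goal then holds for all pairs of points that include $\omega$. Thus the goal follows if $w=1$ in $\Gamma$, or if $Q$ is finite and $w=1$ in all finite quotients.

Conversely, let $w\neq1$ in a quotient $\Gamma'$ of $\Gamma$. Take $Q=\mathbb F_2[\Gamma']^3$, with coordinates $p_i$, and $g_{ij}=p_ig+p_j$. All constraints hold. The goal fails at the points $0$ and $(1,w,0)$. Here all functions are additive, and $Q$ is finite if $\Gamma'$ is.

*Step 2: four chains.* Rename the functions $\theta_1,\dots,\theta_n$, and number the constraints and the goal $1,\dots,m$. Put $L=2m$. If the $s$-th of them is $\theta_y\theta_z\to\theta_x$ or $\theta_x\perp\theta_y\theta_z$, put $\tau(2s-1)=y$ and $\tau(2s)=z$.

We describe new variables through their *intended model*, built from the additive example of Step 1. Let $\zeta_{it}$, for $1\le i\le n$ and $1\le t<L$, range freely over $Q$, and put $\zeta_{i0}=\zeta_{iL}=0$. Define *labels*
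$$a_i=\sum_t\zeta_{it}\quad(1\le i\le n),\qquad b_t=\sum_i(\zeta_{i,t-1}+\zeta_{it})\quad(1\le t\le L).$$
Form four lists of items, each starting with a constant item.

- The first list continues, for $i=1,\dots,n$, with the three items $\theta_i(a_i)$, $a_i$, and row $i$ of $\zeta$.
- For each residue $\rho$ modulo 3 there is a list $\rho$. It first has, for $t\equiv\rho+1$ in increasing order with $1\le t<L$, the separate items $\zeta_{nt},\dots,\zeta_{1t}$. It then has, for $t\equiv\rho$ in decreasing order with $1\le t\le L$, the three items $\theta_{\tau(t)}(b_t)$, $b_t$, and the pair of columns $t-1,t$ of $\zeta$.

The variables are the nonempty prefixes of these lists, so they form four chains. For a label $\ell$, let $\ell^+$ be the prefix ending with $\ell$. Let $\ell^0$ and $\ell^-$ be the prefixes that are one and two items shorter. Let $\zeta_{it}^-$ be the prefix of list $t+2$ ending just before $\zeta_{it}$.

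We use the following *contexts*. The last column is read off from the lists. It says which entries of $\zeta$ the context leaves hidden in the intended model, where it is equivalent to the tuple of all other entries.

| context | variables | its labels | hidden entries |
|---|---|---|---|
| $U_{it}$, $1\le t<L$ | $a_i^-,\ b_t^-,\ b_{t+1}^-,\ \zeta_{it}^-$ | $a_i,b_t,b_{t+1}$ | $\zeta_{it}$ |
| $V_t$, $1\le t<L$ | $b_t^-,\ b_{t+1}^-,\ \zeta_{nt}^-$ | $b_t,b_{t+1}$ | column $t$ |
| $W_{it}$, $1<t<L$ | $a_i^-,\ b_t^-,\ \zeta_{i,t-1}^-,\ \zeta_{it}^-$ | $a_i,b_t$ | $\zeta_{i,t-1},\zeta_{it}$ |

For now we allow functional dependencies. The premises are as follows.

1. Each variable determines its predecessor in its chain.
2. For each context $Y$ and distinct labels $\ell,\ell'$ of $Y$, we have $Y\ell^+\to\ell'^+$ and $I(\ell^+,Y-\ell^-|\ell^-)$.
3. For $t\in\{2s-1,2s\}$, the variables $a^0_{\tau(t)}$ and $b_t^0$ determine each other given $U_{\tau(t),2s-1}$.
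4. If the $s$-th constraint is $\theta_y\theta_z\to\theta_x$, then $U_{x,2s-1}b^0_{2s-1}b^0_{2s}\to a_x^0$. If it is $\theta_x\perp\theta_y\theta_z$, then $I(a_x^0,\,b^0_{2s-1}b^0_{2s}\,|\,U_{x,2s-1})$.

The conclusion is obtained from the goal as in item 4. Neither the premises nor the conclusion depend on $Q$.

In the intended model, the labels of a context all equal the sum of its hidden entries, up to offsets that the context determines. The $\theta_i$ are additive. Hence the premises hold and the conclusion fails. For finite $Q$, this is also true of the uniform distribution.

Now take any relation satisfying the premises, and fix a tuple $\omega$. Let $[Y]$ be the set of tuples agreeing with $\omega$ on $Y$. Let $Q_\ell$ be the set of values of $\ell^+$ on $[\ell^-]$. By item 2, for each label $\ell$ of a context $Y$, the variable $\ell^+$ maps $[Y]$ onto $Q_\ell$, and all these maps have the same fibres. So each context identifies the sets $Q_\ell$ of its labels with each other.

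By item 1,
$$[U_{it}]\subseteq[V_t],\qquad [U_{i,t-1}]\cup[U_{it}]\subseteq[W_{it}].$$
Use the contexts $V_t$ to identify all the $Q_{b_t}$ with one set $Q$. By the first inclusion, the $U_{it}$ respect these identifications. By the second, the identification of $Q_{a_i}$ with $Q$ made by $U_{it}$ does not depend on $t$. Thus the three labels of $U_{it}$ induce one and the same surjection $[U_{it}]\to Q$.

Since $\ell^+$ determines $\ell^0$, the variables $a_i^0$ and $b_t^0$ become functions $\theta_i$ and $\eta_t$ on $Q$. By item 3, $\eta_t$ has the same fibres as $\theta_{\tau(t)}$. By item 4, the $\theta_i$ satisfy the constraints of Step 1. If they satisfy the goal, then the conclusion holds for all pairs of tuples that include $\omega$, and $\omega$ was arbitrary.

So the conclusion follows for relations if $w=1$ in $\Gamma$, and for finite relations if $w=1$ in all finite quotients.

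*Step 3: the tree.* Turn each chain into a path, replacing each variable $y$ by two adjacent vertices $y,y'$. Join the ends corresponding to the full lists to a new vertex $o$. This is the tree $G$. Add the premises $I(y,\overline{yy'}|y')$ and $I(y',\overline{yy'}|y)$. Replace each premise $X\to y$ by $I(y,y'|X)$, and the conclusion $X\to y$ by $I(y,o|X)$.

Extend the intended model by $y'=y$ and $o=\zeta$. Every vertex other than $o$ is a function of its neighbour towards $o$, so $\Sigma_G$ holds. The new premises hold, and the new conclusion fails.

Conversely, take a relation or finite distribution satisfying the new premises. Let $\hat y$ be the connected component of the pair $(y,y')$ in the bipartite graph of co-occurring values. Given $(y,y')$, the set of compatible values of the other variables depends only on $y$, and also only on $y'$. It therefore depends only on $\hat y$. For a distribution, the same is true of the conditional law.

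Hence, in any tuple of the relation or support, $(y,y')$ can be replaced by any co-occurring pair in the same component. It follows that the variables $\hat y$ satisfy the premises of Step 2, with $I(y,y'|X)$ giving $\hat X\to\hat y$. If they satisfy its conclusion $\hat X\to\hat y$, then $X$ determines $\hat y$. As $y$ is independent of $\overline{yy'}$ given $\hat y$, we obtain $I(y,o|X)$. This completes both reductions. ∎

## 6. Conclusions and future work

Over a saturated background of width at most three, arbitrary CI premises can be handled by the semigraphoid axioms for relations, and by the Shannon inequalities for finite distributions. No such result extends to all backgrounds of width four. For finite distributions, we have an exact and decidable criterion for completeness of the semigraphoid axioms over any saturated background.

Three questions remain open. For relations, our criterion is exact only for Markov networks; for other backgrounds we have proved only that width at most three suffices. We have no exact criterion for finite relations. Finally, width at most three is not necessary for completeness of the Shannon inequalities, as long cycles show [11]. It would be interesting to know whether that property is decidable for general saturated backgrounds.
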